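# Beating the Best Input in Consistent CP-Net Aggregation Is as Hard as Approximating Feedback Arc Set

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well $t$ acyclic Conditional Preference Networks (CP-nets) over $n$ binary attributes can be merged into one *consistent* preference, when the objective is the total disagreement on swaps. Returning the best input gives the approximation ratio $2-2/t$. We show that, for every fixed $t\ge3$, a polynomial-time algorithm that improves this ratio by any constant yields a randomized constant-factor approximation for minimum feedback arc set. That task is hard under the Unique Games Conjecture and, by a recent preprint of OpenAI, NP-hard. Our reduction applies to every output format in which swaps can be compared in polynomial time.

We also prove an unconditional bound. On some inputs of size polynomial in $n$, every consistent CP-net within a factor $2-2/t-\varepsilon$ of the optimal ranking has $2^{\Omega(n/\log n)}$ rules. Finally, for acyclic solutions the reduction has a converse: an $\alpha$-approximation for feedback arc set gives the ratio $2-2/t-1/(24\alpha)$ with respect to the best acyclic CP-net.

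## Introduction

Preference aggregation turns the preferences of several agents into one preference for the group. When the outcomes are vectors of $n$ binary attribute values, there are too many of them to rank explicitly. A CP-net (Boutilier et al. 2004) instead gives one table per attribute, which states the preferred value of that attribute given the values of its *parents*. The tables order all *swaps*, the pairs of outcomes that differ in one attribute. If the parent relation is acyclic, then the CP-net is *consistent*: some ranking of all outcomes agrees with it.

Ali et al. (2021) proposed to judge a consensus by its total number of swap disagreements with the $t$ input CP-nets. Ali, Yang, and Zilles (2024) began the study of approximation algorithms for this objective. Their baseline is the trivial algorithm, which returns the best input. They raised the prospect of a polynomial-time algorithm with a ratio well below 2, and they approached it by aggregating the tables of each attribute separately.

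Tables that are chosen separately need not describe a preference order. Suppose that $V_1$ prefers to equal $V_2$, while $V_2$ prefers to differ from $V_1$. Then every step of
$$00\to01\to11\to10\to00$$
is an improvement. Reversing any one of these four swaps gives an acyclic CP-net. If three agents reverse three different swaps, then the optimal tables reproduce the cycle.

We study the problem in which the consensus must be consistent. Here the ratio $2-2/t$ of the trivial algorithm turns out to be the threshold for every fixed $t\ge3$. For three agents, for example, the threshold is $4/3$.

Our first main result is that any constant improvement in polynomial time would give a randomized constant-factor approximation for feedback arc set (Theorem 8). By a recent hardness theorem (OpenAI 2026a), this would imply $\mathrm{NP}=\mathrm{RP}$. The algorithm may output a cyclic but consistent CP-net, a utility function, or any circuit that orders swaps consistently. It only has to compete with the best acyclic CP-net. Under the Unique Games Conjecture, we obtain a version that does not refer to representations at all, and whose input tables have constant size. It is hard to tell whether some acyclic CP-net nearly matches the swap-wise majority, or no ranking is noticeably better than the best input (Theorem 9).

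Our second main result needs no complexity assumption. On some inputs of polynomial size, every consistent CP-net within a factor $2-2/t-\varepsilon$ of the best ranking has $2^{\Omega(n/\log n)}$ rules (Theorem 12).

For acyclic solutions, we also determine how much can be gained over the trivial algorithm, in terms of the approximability of feedback arc set. A gain of $\varepsilon$ yields a $4/\varepsilon$-approximation for that problem, even if the inputs have at most two parents per attribute (Theorem 6). Conversely, an $\alpha$-approximation yields a gain of $1/(24\alpha)$ (Theorem 15).

All our lower bounds rely on the consistency requirement. They do not apply to the aggregation of a single table.

## Related Work

The closest work is that of Ali et al. (2021) and Ali, Yang, and Zilles (2024). The former show that an *exactly* optimal table can have exponential size when $t$ grows. The latter observe that optimal tables can be computed efficiently for constant $t$. They also prove the ratio $4/3$ for the trivial algorithm on symmetric tables with disjoint parent sets, and they give an algorithm that is never worse than the trivial one. Endriss and Grandi (2014) show that rules which select an input cannot beat the factor 2. We know of no earlier inapproximability result for swap aggregation that covers general algorithms.

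Majority voting on the swaps of CP-nets, and the cycles it can create, were studied by Xia, Conitzer, and Lang (2008) and by Conitzer, Lang, and Xia (2011). Sequential voting avoids these cycles by assuming a common order of the attributes (Lang and Xia 2009). In mCP-nets, all inputs are kept and queries are answered by voting (Rossi, Venable, and Walsh 2004; Lukasiewicz and Malizia 2019).

For explicitly listed rankings, the best input can be beaten. Kemeny aggregation is NP-hard for three voters (Peters 2026; Madarasi 2026), but it has a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy 2007). For the Ulam distance and several weighted distances, ratios below 2 are obtained by combining a few inputs (Chakraborty, Das, and Krauthgamer 2023; Carmel, Das, and Nguyen 2026). Our Algorithm 1 follows their strategy.

Two devices in our reductions have familiar ancestors. Dwork et al. (2001) subdivide arcs to realize a digraph with few voters. Building each instance from the previous solution is in the spirit of iterative compression (Reed, Smith, and Vetta 2004). The main new tool is Lemma 11, which extracts a feedback set from an arbitrary ranking of the outcomes with almost no loss.

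## Preliminaries

An *outcome* $o$ assigns a value $o[a]\in\{0,1\}$ to each of $n$ attributes $a$. A CP-net $N$ gives each attribute $a$ a set $Pa(N,a)$ of other attributes, its parents, and a complete conditional preference table (CPT). The CPT has one rule per assignment to the parents, and this rule names the preferred value of $a$. We write $N[a](o)$ for the preferred value at $o$. The size $|N|$ is the total number of rules. We call $N$ *acyclic* if its parent relation is acyclic.

A *swap over $a$* is a pair $(o,o')$ of outcomes that differ only in $a$, with $o[a]=0$. Each attribute has $2^{n-1}$ swaps. An *improving flip* changes one attribute to its preferred value. We call $N$ *consistent* if there is no cycle of improving flips. Equivalently, some ranking (linear order) of the outcomes agrees with $N$ on all swaps. Acyclic CP-nets are consistent (Boutilier et al. 2004).

Every way of ordering the swaps is a CP-net, since an attribute may have all others as parents. In particular, every ranking induces a consistent CP-net. A *swap circuit* for $N$ is a Boolean circuit that computes all the functions $N[a]$. Any representation in which swaps can be compared in polynomial time can be turned into a swap circuit in polynomial time.

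### Problem Formulation

A *problem instance* is a tuple $T=(N_1,\dots,N_t)$ of acyclic CP-nets over the same attributes, with $t\ge3$. Its size is $|T|=\sum_s|N_s|$. Let $\Delta(N,N')$ be the number of swaps that $N$ and $N'$ order differently. The objective is
$$f_T(N)=\sum_{s=1}^t\Delta(N,N_s).$$
For $N$ given by its CPTs, this value can be computed in polynomial time, by comparing each pair of tables on the union of their parent sets.

Let $\operatorname{maj}(T)$, $\operatorname{con}(T)$ and $\operatorname{acy}(T)$ be the minimum of $f_T$ over all CP-nets, all consistent CP-nets and all acyclic CP-nets, respectively. The first is attained by the swap-wise majority. The second is the optimum over all rankings. Throughout,
$$\rho_t=2-2/t\qquad\text{and}\qquad 0<\varepsilon<1/6 .$$

**Proposition 1 (folklore).** $\operatorname{maj}(T)\le\operatorname{con}(T)\le\operatorname{acy}(T)\le\min_sf_T(N_s)\le\rho_t\operatorname{maj}(T)$.

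*Proof.* Only the last inequality needs an argument. A swap with $j$ minority votes contributes $j$ to $\operatorname{maj}(T)$. It contributes $2j(t-j)/t\le\rho_tj$ to the average of the values $f_T(N_s)$. ∎

All our hard instances have the following form.

**Definition 2.** $T$ is a *star* with *center* $M$ and *radius* $L$ if each $N_s$ differs from the CP-net $M$ on exactly $L$ swaps, and these $t$ sets of swaps are pairwise disjoint.

**Lemma 3.** If $T$ is a star with center $M$ and radius $L$, then every CP-net $R$ satisfies
$$tL+(t-2)\Delta(R,M)\le f_T(R)\le tL+t\Delta(R,M).$$
In particular, $\operatorname{maj}(T)=tL$.

*Proof.* We have $f_T(M)=tL$. On each swap, at most one input opposes $M$. Reversing that swap therefore adds either $t-2$ or $t$ to the objective. ∎

### Feedback Sets

Our digraphs have no loops, but may have parallel arcs. A *feedback arc set* (FAS) is a set of arcs that meets every directed cycle. A *feedback vertex set* (FVS) is a set of vertices that does so. For a digraph $G$ with $m$ arcs, let $\tau=\tau(G)$ be the minimum size of a FAS. We use three known results.

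**Theorem 4.**

(a) (Seymour 1995; Even et al. 1998.) Minimum FAS has a polynomial-time $O(\log m\log\log m)$-approximation.

(b) (Guruswami et al. 2011.) Assume the Unique Games Conjecture. For every $\gamma>0$, it is NP-hard to distinguish $\tau\le\gamma m$ from $\tau\ge(1/2-\gamma)m$.

(c) (OpenAI 2026a.) For every constant $A\ge1$, it is NP-hard, given $G$ and $k$, to distinguish $\tau\le k$ from $\tau>Ak$.

Part (b) is usually stated with arc weights. Rounding the weights and using parallel arcs gives the form above. Part (c) comes from a preprint, which proves it for vertex sets and transfers it to arc sets. A companion preprint gives a proof of the Unique Games Conjecture itself (OpenAI 2026b). We use (c) only to draw conclusions from our reductions. Under the conjecture, (c) also follows from (b).

The next lemma lets us work with bounded degrees. Its proof is in the appendix.

**Lemma 5.** There is a constant $c$ with the following property. From a digraph $G$ with $m\ge1$ arcs, one can construct in polynomial time a digraph $D$ without parallel arcs, with between $m$ and $cm$ vertices, and with all in- and out-degrees at most 2. Feedback arc sets of $G$ and feedback vertex sets of $D$ can be converted into each other in polynomial time without increasing their size.

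## Acyclic CP-Nets as Solutions

We begin with algorithms that must return an acyclic CP-net. In this section, $\varepsilon$ may be a non-increasing function of $|T|$.

**Theorem 6.** Fix $t\ge3$. Suppose a deterministic polynomial-time algorithm, given $t$ acyclic CP-nets with at most two parents per attribute, returns an acyclic CP-net $R$ with
$$f_T(R)\le(\rho_t-\varepsilon(|T|))\operatorname{acy}(T).$$
Then minimum FAS has a polynomial-time $4/\varepsilon(c_tm)$-approximation, where $c_t$ depends only on $t$. For constant $\varepsilon$, Theorem 4(c) then gives $\mathrm P=\mathrm{NP}$.

The idea is to hide a known feedback set in $t$ disjoint ways. An algorithm that beats the inputs must then find a smaller feedback set.

Call a digraph *admissible* if it has no parallel arcs and no cycles of length 2, and all its in- and out-degrees are at most 2. Call a vertex *plain* if both its degrees equal 1.

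Given $G$, take $D$ from Lemma 5. Replace each vertex $v$ of $D$ by a path $v_0\to v_1\to\dots\to v_{t+1}$, and each arc $(u,v)$ by $(u_{t+1},v_0)$. The resulting digraph $H$ is admissible, and $v_1,\dots,v_t$ are plain. If $F$ is an FVS of $D$, then $\{v_s:v\in F\}$ is an FVS of $H$ for every $s$. Conversely, dropping the subscripts turns an FVS of $H$ into an FVS of $D$.

Let $M$ be the CP-net with one attribute per vertex of $H$, in which each attribute prefers the parity of the values of its in-neighbors. To *mute* a vertex means to make its attribute prefer 0 unconditionally. With $U=2^{n-2}$, the following hold.

- **(M1)** Muting all vertices of an FVS of $H$ gives an acyclic CP-net.
- **(M2)** Muting a plain vertex reverses exactly $U$ swaps, and different vertices affect different swaps.

For an FVS $F$ of $D$, let $T_F=(N_1,\dots,N_t)$, where $N_s$ is $M$ with $\{v_s:v\in F\}$ muted. The next lemma uses only (M1) and (M2), so we can apply it later to a different $M$ and $U$.

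**Lemma 7.** The tuple $T_F$ is a problem instance and a star with center $M$ and radius $|F|U$. Moreover,
$$\operatorname{acy}(T_F)\le t(|F|+\tau)U. \tag{1}$$
If a CP-net $R$ satisfies $f_{T_F}(R)\le(\rho_t-\varepsilon)\operatorname{acy}(T_F)$, then
$$\Delta(R,M)/U\le(1-\varepsilon)|F|+4\tau. \tag{2}$$
For a random $R$, this implication holds for the expected values.

*Proof.* The first sentence is immediate from (M1) and (M2). For a minimum FVS $F^*$ of $D$, muting $\{v_1:v\in F^*\}$ gives an acyclic CP-net at distance $\tau U$ from $M$. So (1) follows from Lemma 3. Combining (1) with the lower bound of Lemma 3 gives
$$t|F|+(t-2)\Delta(R,M)/U\le(2t-2-\varepsilon t)(|F|+\tau).$$
Hence $(t-2)\Delta(R,M)/U\le(t-2-\varepsilon t)|F|+(2t-2)\tau$. Divide by $t-2$ and use $(2t-2)/(t-2)\le4$. All these inequalities are linear, so they also apply to expectations. ∎

*Proof of Theorem 6.* We may assume $\tau\ge1$. Given an FVS $F$ of $D$, run the algorithm on $T_F$. This instance has size at most $c_tm$, where $c_t=4t(t+2)c$. Put $\varepsilon=\varepsilon(c_tm)$, and let $R$ be the output.

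Let $X$ be the set of vertices of $H$ that have an in-neighbor which is not among their parents in $R$. Every arc of $H-X$ is a dependency of $R$, so $X$ is an FVS of $H$.

For $v\in X$, flipping the missing in-neighbor changes $M[v]$ and leaves $R[v]$ unchanged. So $R$ and $M$ disagree on exactly $U$ swaps over $v$, and $|X|\le\Delta(R,M)/U$. By (2), we obtain an FVS $F'$ of $D$ with
$$|F'|\le(1-\varepsilon)|F|+4\tau .$$

Start with $F=V(D)$, and replace $F$ by $F'$ as long as $|F'|<|F|$. When this stops, $\varepsilon|F|\le4\tau$. Lemma 5 converts $F$ into a FAS of $G$. ∎

## Arbitrary Rankings as Solutions

The preceding proof reads a feedback set off the parent sets of the output. One might therefore hope to escape it by allowing a richer output language. The next two theorems show that this does not help.

**Theorem 8.** Fix $t\ge3$ and $\varepsilon$. Suppose a polynomial-time algorithm, given $t$ acyclic CP-nets, returns a swap circuit for a consistent CP-net $R$ with
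$$f_T(R)\le(\rho_t-\varepsilon)\operatorname{acy}(T).$$
The algorithm may be randomized, with this bound holding in expectation. Then a randomized polynomial-time algorithm finds a FAS of expected size at most $15\tau/\varepsilon$ in every digraph. Theorem 4(c) then gives $\mathrm{NP}=\mathrm{RP}$.

**Theorem 9.** Assume the Unique Games Conjecture. For all $t\ge3$ and $\varepsilon$, there is a constant $k$ such that it is NP-hard, given $t$ acyclic CP-nets with at most $k$ parents per attribute and with $\operatorname{maj}(T)>0$, to distinguish between
$$\operatorname{acy}(T)\le(1+\varepsilon)\operatorname{maj}(T)\qquad\text{and}\qquad\operatorname{con}(T)\ge(\rho_t-\varepsilon)\operatorname{maj}(T).$$

A ranking has much more freedom than an acyclic CP-net. It need only reverse swaps that lie on cycles, and it can break these cycles differently in different parts of the outcome space. We build a CP-net for which this freedom saves almost nothing.

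**Definition 10.** Let $H$ be admissible and let $K$ be a positive integer. Put $w_v=1$ if $v$ is plain, and $w_v=2$ otherwise. Give each vertex $v$ a *block* $B_v$ of attributes, split into two *halves* $B_v^0$ and $B_v^1$ of $w_vK$ attributes each. Let $\pi_v(o)$ be the parity of the number of ones that $o$ has in the blocks of the in-neighbors of $v$. The *parity net* $P$ of $H$ is given by
$$P[a](o)=i\oplus\pi_v(o)\qquad\text{for }a\in B_v^i.$$
To mute $v$ means to make all attributes of $B_v$ prefer 0 unconditionally.

Each attribute has at most $8K$ parents. Property (M1) holds because a cycle of dependencies projects to a closed walk through unmuted vertices of $H$. Property (M2) holds with
$$U=K2^{n-1},$$
because each of the $2K$ attributes of a plain vertex prefers 1 on half of its swaps.

Let $\Delta_v(R,P)$ count the swaps over attributes of $B_v$ on which $R$ and $P$ disagree.

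**Lemma 11.** Let $0<\eta\le1/2$, let $0<\delta<1$, and let $K=\lceil50\eta^{-2}\ln(4/\delta)\rceil$. There is a randomized polynomial-time procedure that queries a CP-net $R$ on swaps and returns a set $X\subseteq V(H)$ with two properties.

1. If $R$ is consistent, then $X$ is always an FVS of $H$.
2. For every vertex $v$,
$$\Pr[v\in X]\le\delta+(1+\eta)\,\Delta_v(R,P)/U .$$

*Proof.* We place a random copy of $H$, with every arc subdivided once, among the improving flips of $P$.

Put $\xi=\eta/5$ and draw a uniformly random outcome $z$. Call $v$ *typical* if, in each half of $B_v$, the number of zeros of $z$ lies in the range $(1\pm\xi)w_vK/2$. By Hoeffding's inequality, $v$ fails to be typical with probability at most $4e^{-\xi^2K/2}\le\delta$.

For every typical $v$, independently choose an attribute $a_v$, uniformly among the attributes of $B_v^{\pi_v(z)}$ that have value 0 in $z$. Note that $P[a_v](z)=0$. Let $z^v$ be $z$ with $a_v$ set to 1, and let $z^{uv}$ be $z$ with both $a_u$ and $a_v$ set to 1.

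For adjacent typical vertices $u$ and $v$, the *test of $v$ at $u$* is the swap $(z^u,z^{uv})$ over $a_v$. The parity net orders it as follows.

- If $u$ is an in-neighbor of $v$, then $\pi_v(z^u)\ne\pi_v(z)$. So $P$ prefers $a_v=1$.
- If $u$ is an out-neighbor of $v$, then it is not an in-neighbor, and $\pi_v(z^u)=\pi_v(z)$. So $P$ prefers $a_v=0$.

Thus every arc $(u,v)$ with typical endpoints gives two improving flips of $P$,
$$z^u\to z^{uv}\to z^v. \tag{3}$$
The first is the test of $v$ at $u$, and the second is the test of $u$ at $v$.

Put $v$ into $X$ if $v$ is not typical, or if $R$ and $P$ disagree on some test of $v$. Along a cycle of $H-X$, the paths (3) would join into a cycle of improving flips of $R$. This proves the first property.

For the second property, fix a swap $(o,o')$ over an attribute $a\in B_v$, and a neighbor $u$ of $v$. We bound the probability that this swap is the test of $v$ at $u$.

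For this to happen, $u$ and $v$ must be typical, $a_v$ must equal $a$, and $z$ must be obtained from $o$ by resetting $b=a_u$ to 0. Since $\pi_u$ does not depend on $B_u$, the attribute $b$ lies in the half $B_u^{\pi_u(o)}$, and $o[b]=1$. In this half, $o$ has exactly one more 1 than $z$ has. So if the event is possible at all, the number of candidates for $b$ is at most
$$(1+\xi)w_uK/2+1\le(1+2\xi)w_uK/2,$$
where we used $\xi K\ge2$. Each candidate determines $z$, $a_u$ and $a_v$. The probability is therefore at most
$$\frac{(1+2\xi)w_uK}{2}\cdot2^{-n}\cdot\frac{2}{(1-\xi)w_uK}\cdot\frac{2}{(1-\xi)w_vK}
=\frac{1+2\xi}{(1-\xi)^2}\cdot\frac1{w_vU}\le\frac{1+\eta}{w_vU}.$$
The last step holds because $(1+2\xi)/(1-\xi)^2\le1+5\xi$ for $\xi\le1/10$.

If $P$ prefers 1 on the fixed swap, then the swap can be a test of $v$ only at an in-neighbor. Otherwise it can be a test of $v$ only at an out-neighbor. In both cases there are at most $w_v$ choices of $u$. So the swap is a test of $v$ with probability at most $(1+\eta)/U$. A union bound over the swaps counted by $\Delta_v(R,P)$ completes the proof. ∎

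Summing over the vertices gives
$$\mathbb E|X|\le\delta|V(H)|+(1+\eta)\Delta(R,P)/U. \tag{4}$$

*Proof of Theorem 8.* Assume $\tau\ge1$, and construct $D$ and $H$ from $G$ as before. Let $M$ be the parity net of $H$, with $K$ chosen for $\eta=\varepsilon/2$ and $\delta=1/|V(H)|$. Then $K=O(\log m)$, so the instances $T_F$ have polynomial size.

Given an FVS $F$ of $D$, run the algorithm on $T_F$ and apply Lemma 11 to its output. By (2) and (4), this gives an FVS $F'$ of $D$ with
$$\mathbb E|F'|\le1+(1+\varepsilon/2)\big((1-\varepsilon)|F|+4\tau\big)\le(1-\varepsilon/2)|F|+7\tau .$$
Start from $V(D)$ and repeat this step $\lceil(2/\varepsilon)\ln|V(D)|\rceil$ times. The final set has expected size at most $1+14\tau/\varepsilon\le15\tau/\varepsilon$, and Lemma 5 converts it into a FAS of $G$.

By Markov's inequality, this FAS has size at most $30\tau/\varepsilon$ with probability at least $1/2$. This solves the problem in Theorem 4(c), for $A=30/\varepsilon$, with one-sided error. ∎

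*Proof of Theorem 9.* Take $G$ from Theorem 4(b) with $\gamma=\varepsilon/5$. By doubling all arcs, we may assume that $m$ is even. In any vertex order, either the forward arcs or the backward arcs form a FAS of size at most $m/2$. Convert it into an FVS $F$ of $D$, and add vertices until $|F|=m/2$.

Let $M$ be the parity net of $H$, with $K$ chosen for $\eta=\gamma$ and $\delta=\gamma/((t+2)c)$. Then $k=8K$ is a constant, and $\delta|V(H)|\le\gamma m$. The reduction outputs $T=T_F$. This is a star of radius $L=mU/2$, so $\operatorname{maj}(T)=tL$.

If $\tau\le\gamma m$, then (1) gives $\operatorname{acy}(T)\le(1+2\gamma)tL$.

Now suppose $\tau\ge(1/2-\gamma)m$, and let $R$ be any consistent CP-net. The set $X$ of Lemma 11 always has at least $\tau$ elements. So (4) gives
$$\Delta(R,M)\ge\frac{(1/2-2\gamma)mU}{1+\gamma}\ge(1-5\gamma)L .$$
By Lemma 3, $f_T(R)\ge(\rho_t-5\gamma)tL=(\rho_t-\varepsilon)\operatorname{maj}(T)$. ∎

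## Size of Approximate Solutions

So far, the obstacle has been the time needed to find a good consensus. When the benchmark is the best ranking, a good consensus CP-net may also be too large to write down.

**Theorem 12.** Fix $t\ge3$ and $\varepsilon$. For infinitely many $n$, there is a problem instance $T$ with $t$ CP-nets, $n$ attributes and size $n^{O(1)}$ with the following property. Every consistent CP-net $R$ with
$$f_T(R)\le(\rho_t-\varepsilon)\operatorname{con}(T)$$
has an attribute with $\Omega(n/\log n)$ parents, and hence has size $2^{\Omega(n/\log n)}$. Moreover, for every fixed $d$, each swap circuit for $R$ of depth $d$, with AND, OR and NOT gates of unbounded fan-in, has size $2^{\Omega((n/\log n)^{1/d})}$.

The last statement covers, for example, CPTs that are written as decision trees or as formulas in disjunctive normal form.

In our construction, the majority has cycles only in a small part of the outcome space, and this part is defined by long parities. A ranking can confine its corrections to that part. A small CP-net cannot recognize it.

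Put $\eta=\varepsilon/6$, and fix $q=2^h\ge6/\varepsilon$. Let $\ell$ be large and let $p=2h\ell$. Let $e_1,\dots,e_p$ run cyclically through the $h$ unit vectors of $\mathbb F_2^h$. For $y\in\{0,1\}^p$ and an interval $I$ of indices, put
$$\sigma_I(y)=\sum_{j\in I}y_je_j .$$
We write $\sigma(y)$ when $I$ contains all indices. For uniform $y$, we have $\Pr[\sigma(y)=0]=1/q$.

Define a new digraph $H$. It has *states* $[j,x]$ for $0\le j\le p$ and *gates* $[j,x,\beta]$ for $1\le j\le p$, where $x\in\mathbb F_2^h$ and $\beta\in\{0,1\}$. It also has vertices $r_1,\dots,r_t$. Its arcs are
$$[j-1,x]\to[j,x,\beta]\to[j,x+\beta e_j]\qquad\text{and}\qquad[p,0]\to r_1\to\dots\to r_t\to[0,0].$$
This digraph is admissible and has $\Theta(\ell)$ vertices. Each of its cycles contains all the plain vertices $r_s$.

Call the gate $[j,x,\beta]$ *closed under $y$* if $y_j\ne\beta$. If $\sigma(y)=0$, then exactly one cycle avoids the closed gates, and we denote its vertex set by $Z(y)$. Otherwise no cycle avoids them, and we put $Z(y)=\emptyset$.

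Let $P$ be the parity net of $H$, with $K$ chosen for $\eta$ and $\delta=\eta/|V(H)|$. Let $n'$ be its number of attributes, and let $U=K2^{n'-1}$. Add $p$ *switch* attributes, whose values form $y$. The *slice* $y$ is the set of outcomes with these switch values.

Define $M$ as follows. Every switch prefers 0 unconditionally. On the slice $y$, the block attributes behave as in $P$ with the closed gates muted. Thus the attributes of a gate $[j,x,\beta]$ have the $j$-th switch as one additional parent.

Let $N_s$ be $M$ with $r_s$ muted. Each $N_s$ is acyclic, and $T=(N_1,\dots,N_t)$ is a star with center $M$ and radius $L=2^pU$. Since $K=\Theta(\log\ell)$, we have $n=\Theta(\ell\log\ell)$ and $|T|\le tn2^{8K+1}=n^{O(1)}$.

We prove Theorem 12 by means of two lemmas.

**Lemma 13.** $\operatorname{con}(T)\le(1+1/q)\,tL$.

*Proof.* Modify $M$ by muting $r_1$ only on the slices with $\sigma(y)=0$. This reverses $L/q$ swaps. Improving flips never raise a switch, so any cycle of improving flips stays within one slice. On each slice an FVS of $H$ is muted, so there is no such cycle. Now apply Lemma 3. ∎

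For a CP-net $R$, consider all functions $g:\{0,1\}^\ell\to\{0,1\}$ that are obtained from some $R[a]$, with $a$ a block attribute, by fixing everything except $\ell$ switches. Let
$$\kappa(R)=\max_g\big|\mathbb E_u\big[g(u)(-1)^{u_1+\dots+u_\ell}\big]\big|,$$
where $u$ is uniform. By averaging, the same bound applies to parities of more than $\ell$ switches. It also applies to $1-g$.

**Lemma 14.** Every consistent CP-net $R$ satisfies
$$\Delta(R,M)\ge\big(1-2\eta-4q|V(H)|\,\kappa(R)\big)L .$$

*Proof.* Let $d_v(y)$ count the swaps over $B_v$, within the slice $y$, on which $R$ and $M$ disagree.

Suppose $\sigma(y)=0$. Apply Lemma 11 to $P$ and the restriction of $R$ to this slice, which is consistent. The resulting set $X$ always meets $Z(y)$. On the blocks of $Z(y)$, the CP-net $M$ agrees with $P$ in this slice. Hence
$$1\le\sum_{v\in Z(y)}\Pr[v\in X]\le\eta+\frac{1+\eta}{U}\sum_{v\in Z(y)}d_v(y).$$
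Since $(1-\eta)/(1+\eta)\ge1-2\eta$, averaging over uniform $y$ gives
$$\sum_v\mathbb E\big[d_v(y)\,\mathbf 1[v\in Z(y)]\big]\ge(1-2\eta)U/q. \tag{5}$$

Now fix $v$. We claim that there are an interval $I$ of at least $h\ell$ indices and a vector $x'$ such that $v\in Z(y)$ implies $\sigma_I(y)=x'$, and such that no switch in $I$ is a parent in $M$ of an attribute of $B_v$. There are three cases.

- If $v=r_s$, take all indices and $x'=0$.
- If $v=[j,x]$, then $v\in Z(y)$ forces $\sigma_{[1,j]}(y)=\sigma_{[j+1,p]}(y)=x$. Take the longer interval.
- If $v=[j,x,\beta]$, then $v\in Z(y)$ forces $\sigma_{[1,j-1]}(y)=x$ and $\sigma_{[j+1,p]}(y)=x+\beta e_j$. The two lengths add up to $2h\ell-1$. Take the longer interval.

We expand the indicator of this condition as
$$\mathbf 1[\sigma_I(y)=x']=\frac1q\sum_{\lambda\in\mathbb F_2^h}(-1)^{\lambda\cdot x'}(-1)^{\lambda\cdot\sigma_I(y)} .$$
Each unit vector occurs at least $\ell$ times among the $e_j$ with $j\in I$. So for $\lambda\ne0$, the value $\lambda\cdot\sigma_I(y)$ is a parity of at least $\ell$ switches in $I$.

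The function $d_v$ is a sum of $|B_v|2^{n'-1}\le4U$ indicators, one for each swap of a slice. Once the switches outside $I$ are fixed, the vote of $M$ on such a swap is constant. Its indicator is then a restriction of $R[a]$ or of $1-R[a]$. Therefore $|\mathbb E[d_v(y)(-1)^{\lambda\cdot\sigma_I(y)}]|\le4U\kappa(R)$ for every $\lambda\ne0$, and
$$\mathbb E\big[d_v(y)\,\mathbf 1[v\in Z(y)]\big]\le\mathbb E\big[d_v(y)\,\mathbf 1[\sigma_I(y)=x']\big]\le\frac{\mathbb E[d_v(y)]}q+4U\kappa(R).$$

Sum over $v$, and use $\sum_v\mathbb E[d_v(y)]\le2^{-p}\Delta(R,M)$. Comparing with (5) and multiplying by $q2^p$ proves the lemma. ∎

*Proof of Theorem 12.* Put $\kappa_0=\eta/(4q|V(H)|)=\Omega(1/\ell)$. If $R$ is consistent and $\kappa(R)\le\kappa_0$, then Lemmas 3, 13 and 14 give
$$\frac{f_T(R)}{\operatorname{con}(T)}\ge\frac{\rho_t-3\eta}{1+1/q}\ge\rho_t-3\eta-\frac2q>\rho_t-\varepsilon .$$
So every $R$ as in the theorem has a restriction $g$ whose correlation with the parity of its $\ell$ arguments exceeds $\kappa_0$. Such a function depends on all its arguments. Hence some attribute has at least $\ell=\Theta(n/\log n)$ parents.

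For circuits, we use the theorem of Linial, Mansour, and Nisan (1993). If a Boolean function has a circuit of depth $d$ and size $S$, then its squared Fourier coefficients of degree greater than $j$ sum to at most $2S\cdot2^{-j^{1/d}/20}$. A swap circuit for $R$ restricts to a circuit for $g$. Taking $j=\ell-1$ gives
$$S\ge\tfrac12\kappa_0^2\,2^{(\ell-1)^{1/d}/20}=2^{\Omega(\ell^{1/d})}. \qquad ∎$$

## A Matching Algorithm for Acyclic Solutions

Theorem 6 leaves room for a gain that shrinks as the input grows. We now attain such a gain. Here $t$ may be part of the input.

**Theorem 15.** Suppose minimum FAS has a polynomial-time $\alpha(m)$-approximation, where $\alpha\ge1$ is non-decreasing. Then a polynomial-time algorithm returns, for every problem instance $T$, an acyclic CP-net $R$ with
$$f_T(R)\le\Big(\rho_t-\frac1{24\alpha}\Big)\operatorname{acy}(T),\qquad\text{where }\alpha=\alpha\big(|T|^{O(1)}\big).$$
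In particular, Theorem 4(a) gives the ratio $\rho_t-\Omega\big(1/(\log|T|\log\log|T|)\big)$.

The algorithm needs to round a cyclic CP-net to a nearby acyclic one. For this we use the standard relation between Fourier weight and the distance to functions of fewer variables (see, e.g., Fischer et al. 2004).

**Lemma 16.** Under the hypothesis of Theorem 15, one can compute from any CP-net $W$, in polynomial time, an acyclic CP-net $W'$ such that $\Delta(W',W)\le2\alpha\,\Delta(N,W)$ for every acyclic $N$. Here $\alpha=\alpha(|W|^{O(1)})$.

*Proof.* Put $\phi_a=(-1)^{W[a]}$, with Fourier coefficients $\hat\phi_a(S)$ for $S\subseteq Pa(W,a)$. Fix a linear order $<$ of the attributes. Call a pair $(a,S)$ *late* if some member of $S$ comes after $a$. Let $\psi_a$ be the average of $\phi_a$ over the parents that come after $a$. By Parseval's identity,
$$\Lambda(<):=\sum_{(a,S)\text{ late}}\hat\phi_a(S)^2=\sum_a\mathbb E[1-\psi_a^2].$$

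Among the CP-nets in which all parents precede their children, one closest to $W$ uses the sign of $\psi_a$ for each $a$. It has size at most $|W|$, and its distance from $W$ is $2^{n-2}\sum_a\mathbb E[1-|\psi_a|]$. Since $(1-x^2)/2\le1-|x|\le1-x^2$ on $[-1,1]$, this distance lies between $2^{n-3}\Lambda(<)$ and $2^{n-2}\Lambda(<)$. So it suffices to minimize $\Lambda$ within a factor $\alpha$.

Form a weighted digraph whose vertices are the attributes and the pairs $(a,S)$. For each pair, add the arc $(a,S)\to a$ and the arcs $b\to(a,S)$ for $b\in S$. Give all these arcs the weight $\hat\phi_a(S)^2$.

Given an order $<$, the arcs $(a,S)\to a$ of the late pairs form a FAS of weight $\Lambda(<)$. Conversely, delete any FAS and sort the remaining digraph topologically. For each pair that is late in this order, an arc of some path $b\to(a,S)\to a$ must have been deleted. These arcs are distinct for distinct pairs, so $\Lambda(<)$ is at most the deleted weight.

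Finally, let $k$ be the largest number of parents in $W$. Multiplying the weights by $4^k$ makes them integers of value at most $|W|^2$. We can therefore replace them by polynomially many parallel arcs. ∎

> **Algorithm 1.**
> **Input:** a problem instance $T=(N_1,\dots,N_t)$.
> **Output:** an acyclic CP-net.
> 1. For every three distinct indices, compute the swap-wise majority $W$ of the corresponding inputs, and compute $W'$ by Lemma 16.
> 2. Among these CP-nets $W'$ and the inputs, return one that minimizes $f_T$.

*Proof of Theorem 15.* Each parent set of $W$ is a union of three input parent sets. Hence $|W|\le|T|^3$, and Algorithm 1 runs in polynomial time.

Let $N^*$ be an optimal acyclic CP-net. For each swap $e$, let $j_e$ be the number of inputs that oppose $N^*$ on $e$. Then $\operatorname{acy}(T)=\sum_ej_e$. Put $Q=\sum_ej_e(j_e-1)/(t-1)$. The average objective value of the inputs is
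$$\sum_e\frac{2j_e(t-j_e)}t=\rho_t\big(\operatorname{acy}(T)-Q\big).$$
If $Q\ge\operatorname{acy}(T)/(32\alpha)$, then the best input meets the claimed bound, because $\rho_t\ge4/3$.

Otherwise, consider a uniformly random triple of distinct indices. Its majority opposes $N^*$ on $e$ only if two of its members do. This has probability at most $3j_e(j_e-1)/(t(t-1))$. So some triple has $\Delta(W,N^*)\le3Q/t$.

For this triple, Lemma 16 and the triangle inequality give $\Delta(W',N^*)\le(2\alpha+1)\cdot3Q/t$. Thus
$$f_T(W')\le\operatorname{acy}(T)+t\,\Delta(W',N^*)\le\operatorname{acy}(T)+9\alpha Q\le\tfrac{41}{32}\operatorname{acy}(T).$$
This suffices, since $41/32<4/3-1/24\le\rho_t-1/(24\alpha)$. ∎

## Conclusions

For a fixed number of agents, swap aggregation is easy as long as the result may contain preference cycles. Once the consensus must be consistent, the trivial algorithm has the best constant ratio attainable in polynomial time, given Theorem 4(c) and $\mathrm{NP}\ne\mathrm{RP}$. This holds for every $t\ge3$ and for every output language with efficient swap comparisons. If the output is a consistent CP-net and the benchmark is the best ranking, the same threshold holds unconditionally. For acyclic solutions, the gain that remains possible is of the order of the reciprocal of the best ratio for feedback arc set, up to polynomial changes in the input size.

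Two questions remain open. Theorem 6 needs only two parents per attribute, whereas the constant $k$ in Theorem 9 grows as $\varepsilon$ shrinks. We do not know whether, for each fixed $k$, general rankings allow a constant gain that depends on $k$. It would also be interesting to know whether the threshold $2-2/t$ persists when disagreements are counted on all pairs of outcomes.

## References

Ali, A. M. H.; Hamilton, H. J.; Rayner, E.; Yang, B.; and Zilles, S. 2021. Aggregating preferences represented by conditional preference networks. In *ADT*.

Ali, A. M. H.; Yang, B.; and Zilles, S. 2024. Approximation algorithms for preference aggregation using CP-nets. In *AAAI*. arXiv:2312.09162.

Boutilier, C.; Brafman, R. I.; Domshlak, C.; Hoos, H. H.; and Poole, D. 2004. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR* 21.

Carmel, A.; Das, D.; and Nguyen, T.-L. 2026. A scalable and unified framework to weighted rank aggregation. arXiv:2605.09653.

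Chakraborty, D.; Das, D.; and Krauthgamer, R. 2023. Clustering permutations: New techniques with streaming applications. In *ITCS*.

Conitzer, V.; Lang, J.; and Xia, L. 2011. Hypercubewise preference aggregation in multi-issue domains. In *IJCAI*.

Dwork, C.; Kumar, R.; Naor, M.; and Sivakumar, D. 2001. Rank aggregation methods for the web. In *WWW*.

Endriss, U.; and Grandi, U. 2014. Binary aggregation by selection of the most representative voters. In *AAAI*.

Even, G.; Naor, J.; Schieber, B.; and Sudan, M. 1998. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20.

Fischer, E.; Kindler, G.; Ron, D.; Safra, S.; and Samorodnitsky, A. 2004. Testing juntas. *JCSS* 68.

Gabber, O.; and Galil, Z. 1981. Explicit constructions of linear-sized superconcentrators. *JCSS* 22.

Guruswami, V.; Håstad, J.; Manokaran, R.; Raghavendra, P.; and Charikar, M. 2011. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.* 40.

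Kenyon-Mathieu, C.; and Schudy, W. 2007. How to rank with few errors. In *STOC*.

Lang, J.; and Xia, L. 2009. Sequential composition of voting rules in multi-issue domains. *Mathematical Social Sciences* 57.

Linial, N.; Mansour, Y.; and Nisan, N. 1993. Constant depth circuits, Fourier transform, and learnability. *JACM* 40.

Lukasiewicz, T.; and Malizia, E. 2019. Complexity results for preference aggregation over (m)CP-nets: Pareto and majority voting. *Artificial Intelligence* 272.

Madarasi, P. 2026. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588.

OpenAI. 2026a. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math.

OpenAI. 2026b. The Unique Games Theorem. Preprint, github.com/openai/math.

Peters, D. 2026. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Reed, B.; Smith, K.; and Vetta, A. 2004. Finding odd cycle transversals. *Operations Research Letters* 32.

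Rossi, F.; Venable, K. B.; and Walsh, T. 2004. mCP nets: Representing and reasoning with preferences of multiple agents. In *AAAI*.

Seymour, P. D. 1995. Packing directed circuits fractionally. *Combinatorica* 15.

Xia, L.; Conitzer, V.; and Lang, J. 2008. Voting on multiattribute domains with cyclic preferential dependencies. In *AAAI*.

## Appendix: Proof of Lemma 5

To *binarize* a digraph, route the arcs that enter each vertex $v$ through a binary tree directed towards $v$, and route the arcs that leave $v$ through a binary tree directed away from $v$. This makes all in- and out-degrees at most 2, and it increases the number of arcs by at most a constant factor. Every cycle through a tree vertex of $v$ also passes through $v$.

A *$k$-superconcentrator* is an acyclic digraph with $k$ input vertices and $k$ further output vertices, in which any $j$ inputs are joined to any $j$ outputs by $j$ vertex-disjoint paths. Gabber and Galil (1981) construct these in polynomial time with $O(k)$ arcs. Binarizing preserves the defining property.

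**Bounding the degrees.** Discard the isolated vertices of $G$. For each vertex $v$, take a binarized $k_v$-superconcentrator $S_v$, where $k_v$ is the number of arcs incident with $v$. Double every arc of $S_v$. Represent each arc $(u,v)$ of $G$ by a single *external* arc from an output of $S_u$ to an input of $S_v$, using each input and each output at most once. The resulting digraph $G'$ has $O(m)$ arcs, and all its in- and out-degrees are at most 5.

Since each $S_v$ is acyclic, the external arcs that represent a FAS of $G$ form a FAS of $G'$.

Conversely, let $F'$ be a FAS of $G'$, and number the vertices in a topological order of $G'-F'$. All backward arcs lie in $F'$. Let $r_v$ be the number of backward arcs of $S_v$, counted before doubling, and let $r$ be the number of backward external arcs. Then
$$r+2\sum_vr_v\le|F'|.$$

We claim that there is a non-integer threshold $\theta_v$ such that at most $r_v$ inputs of $S_v$ lie after it, and at most $r_v$ outputs lie before it. If $r_v\ge k_v$, then any threshold works. Otherwise, place $\theta_v$ just after the $(r_v+1)$-th last input, so that exactly $r_v$ inputs lie after it. Suppose that $r_v+1$ outputs lay before $\theta_v$. They would all precede each of the last $r_v+1$ inputs. Each of the $r_v+1$ disjoint paths from these inputs to these outputs would then contain a backward arc, a contradiction.

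Delete an arc $(u,v)$ from $G$ if its external arc is backward, starts before $\theta_u$, or ends after $\theta_v$. This deletes at most $r+2\sum_vr_v\le|F'|$ arcs. Every remaining arc $(u,v)$ satisfies $\theta_u<\theta_v$, so the deleted arcs form a FAS of $G$.

**Passing from arcs to vertices.** The line digraph of $G'$ has the arcs of $G'$ as its vertices, with an arc from $e$ to $e'$ whenever the head of $e$ is the tail of $e'$. Its feedback vertex sets are exactly the feedback arc sets of $G'$. It has no loops or parallel arcs. It has at least $m$ vertices and, by the degree bound, $O(m)$ vertices and arcs.

Let $D$ be its binarization. An FVS of the line digraph is also an FVS of $D$. In the other direction, replace each tree vertex in an FVS of $D$ by the vertex to which its tree belongs. This gives an FVS of the line digraph that is no larger. ∎
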